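\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}^2}
\newcommand{\SL}{\mathrm{SL}^{\pm}(n,\R)}
\newcommand{\Cost}{{\mathcal C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{The Random Disc Process: When Sparsity and Statistical Independence Select Different Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse coding and independent component analysis extract similar filters from natural images. We ask whether they must, and answer this for a Poisson superposition of discs with Gaussian amplitudes and radius density $r^{-\alpha}$, $\alpha<3$, observed at resolution $1/N$. We determine the aspect ratio (length over width) of the filters in three globally optimal bases: the best sparsifying basis (BSB), the least statistically-dependent basis (LSDB), defined by the entropies of finely quantized coordinates, and the kurtosis-maximizing basis (KMB). The first two are selected among volume-preserving transformations and the third among whitening transformations. No structure is imposed on the filters.

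We prove that the aspect ratio is $N^{\beta+o(1)}$, where: 1) $\beta=\min\{\frac12,\frac{(2-\alpha)_+}{2-p}\}$ for the BSB with the $\ell^p$ cost, $0<p\le1$; 2) the same formula holds with $p=0$ for the LSDB; and 3) for a fixed fraction of the energy of the KMB filters, $\beta$ jumps from $\frac12$ to $0$ at $\alpha=\frac52$. We also find the optimal costs. Thus sparsity and independence select the same exponent if and only if $\alpha\le1$ or $\alpha\ge2$. For $1<\alpha<2$ their filters are asymptotically orthogonal, and every basis misses one of the two optima by a power of $N$. Near the scale-invariant value $\alpha=3$ all three exponents vanish, although every edge in the image is a smooth curve.
\end{abstract}

\section{Introduction}

Olshausen and Field \cite{OF} obtained edge-detecting functions from natural images by optimizing sparsity. Bell and Sejnowski \cite{BS} obtained similar ones with an algorithm aimed at statistical independence. These experiments raised two questions. Why should the two criteria agree? And what shape should the optimal functions have? They are usually described as Gabor-like, with a bounded aspect ratio, but Donoho and Flesia \cite{DF} argued for systems such as curvelets, which become more elongated as the resolution increases.

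B\'enichou and Saito \cite{BeS} and Saito \cite{Saito} approached the first question by computing globally optimal bases for spike processes. These have no geometry, and \cite{Saito} ends by asking for tractable processes that come closer to images. Here we replace the spike by discs of many sizes. The smallest discs act as spikes, the largest supply long curved edges, and one exponent $\alpha$ sets the balance between them.

For this process we can answer both questions. The optimal filters have width about $1/N$ and length about $N^{\beta}/N$, with $\beta$ as follows.
\begin{center}
\begin{tabular}{l|ccccc}
 & $\alpha\le1$ & $1<\alpha\le\frac32$ & $\frac32<\alpha<2$ & $2\le\alpha<\frac52$ & $\frac52<\alpha<3$\\[2pt] \hline
LSDB & $1/2$ & $1-\alpha/2$ & $1-\alpha/2$ & $0$ & $0$\\
BSB, $p=1$ & $1/2$ & $1/2$ & $2-\alpha$ & $0$ & $0$\\
KMB & $1/2$ & $1/2$ & $1/2$ & $1/2$ & $0$
\end{tabular}
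\end{center}
The value $1/2$ is the scaling of curvelets, and $0$ is that of wavelets and Gabor-like functions. For $3/2<\alpha<2$, the three criteria select three different shapes from the same images. The precise statements are Theorems~\ref{thm:bsb}, \ref{thm:lsdb} and \ref{thm:kmb}.

Section~\ref{sec:not} fixes the notation and says what we mean by the shape of a filter. Section~\ref{sec:crit} defines the criteria, and Section~\ref{sec:rev} recalls earlier work. Section~\ref{sec:main} contains the results, which are discussed in Section~\ref{sec:disc}. Two longer proofs are placed in the appendices.

\section{Notations and Terminology}\label{sec:not}

Images are real functions $f=\sum_{k\in\Z^2}\hat f(k)e^{ik\cdot x}$ on $\T=(\R/2\pi\Z)^2$, with the $L^2$ inner product $\ip{\cdot}{\cdot}$. We write $m(D)$ for the Fourier multiplier with symbol $m$. For an integer $N$, let $V$ be the space of real trigonometric polynomials with frequencies $0<|k|<N$. We identify $V$ isometrically with $\R^n$, where $n\asymp N^2$.

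A random image $X$ is observed through its projection onto $V$. For a basis $B$, the rows $w_1,\dots,w_n\in V$ of $B^{-1}$ are its \emph{filters}. We put $Y_w=\ip Xw$, so that the coordinates of $X$ are $Y_j=Y_{w_j}$. The set of matrices of determinant $\pm1$ is $\SL$.

Positive constants $c,C$, and those implied by $\asymp$, may depend on the fixed parameters $\alpha,p,a$ introduced below. Other dependence is shown by a subscript. We always take $N$ sufficiently large.

Let $1\le\ell\le2\sqrt N$. A \emph{needle of aspect ratio $\ell$} is a function on $\T$ of the form
\begin{equation}\label{eq:needle}
\phi(x)=\frac N{\sqrt\ell}\;g\Big(N(x-x_0)\cdot\omega,\ \frac N\ell(x-x_0)\cdot\omega^\perp\Big),
\end{equation}
where $\omega$ is a unit vector and $g$ is real, $1$-Lipschitz and zero outside $[-1,1]^2$. Then $\|\phi\|_2\le2$. A filter $w$ is \emph{$(J,\eps)$-composed of needles of aspect ratio $\ell$} if there are such needles $\phi_i$ and numbers $t_i$ with
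\[
\Big\|\frac w{\|w\|_2}-\sum_{i\le J}t_i\phi_i\Big\|_2\le\eps,\qquad \sum_{i\le J}|t_i|\le J .
\]
For small $\eps$ this determines $\ell$ up to a factor $CJ^4$, because needles of aspect ratios $\ell$ and $\ell'$ satisfy
\begin{equation}\label{eq:incoh}
|\ip\phi{\phi'}|\le\|\phi\|_1\|\phi'\|_\infty\le4\sqrt{\ell/\ell'} .
\end{equation}

Let $[f]_\ell$ be the supremum of $|\ip f\phi|$ over all needles of aspect ratio $\ell$. We write $\|f\|_{(\ell)}\le J$ if $f/J$ lies in their closed convex hull in $L^2$. Such an $f$ is within $\eps$ of a combination of $\lceil16J^2/\eps^2\rceil$ needles of total weight $J$. To see this, sample the needles independently from an approximating convex combination (Maurey's argument).

A \emph{bump} of aspect ratio $\ell$ and height $h$ is the periodization of \eqref{eq:needle}, with $h$ in place of $N/\sqrt\ell$ and with $g$ in a bounded set of Schwartz functions. Cutting $g$ by a partition of unity at unit scale shows that the real and imaginary parts $f$ of a bump obey
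\begin{equation}\label{eq:bump}
\|f\|_{(\ell)}\le Ch\sqrt\ell/N,\qquad \int|f|^p\le Ch^p\ell/N^2\quad(0<p\le1).
\end{equation}
By Poisson summation, $\sum_kq(k\cdot\omega/N,\ \ell k\cdot\omega^\perp/N)e^{ik\cdot(x-x_0)}$ is a bump of height $N^2/\ell$ when $q$ lies in a bounded subset of $C_c^\infty(\R^2)$. For a fixed support, the constants in \eqref{eq:bump} depend polynomially on finitely many derivatives of $q$.

\section{Measures of Sparsity and Statistical Dependence}\label{sec:crit}

\subsection{Sparsity}
As in \cite{Saito}, the BSB minimizes
\[
\Cost_p(B)=\sum_{j=1}^nE|Y_j|^p,\qquad B\in\SL,\quad 0<p\le1 .
\]
For $p=1$ this is equivalent, up to an overall scalar, to minimizing $\sum_jE|Y_j|+\ln|\det B|$ over all invertible $B$. That is maximum-likelihood independent component analysis with a Laplace prior, or complete noiseless sparse coding.

\subsection{Statistical Independence}
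The LSDB of \cite{Saito} minimizes the sum of the marginal differential entropies over $\SL$. Our marginals have an atom at zero, so these entropies are not finite. We therefore use discrete entropies, as \cite{BeS} does for the simple spike process.

The differential entropy cost is unchanged when the filters are multiplied by scalars of product one. We fix this freedom by requiring the $Y_j$ to have equal variances. Among such $B\in\SL$, the LSDB minimizes
\[
\Cost_H(B)=\sum_{j=1}^nH\big(\mathrm{round}(Y_j/\Delta)\big),\qquad \Delta=N^{-a},
\]
where $H$ is the Shannon entropy in bits and $a\ge5$ is fixed. Up to the constant $n\log_2\Delta$, this is the histogram version of the original cost. It is also the number of bits needed to code the coordinates separately. Our exponents do not depend on $a$. Since our theorems cover approximate minimizers, the words BSB and LSDB may denote any basis whose cost is at most twice the infimum.

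The KMB maximizes $\sum_j\kappa(Y_j)$, where $\kappa$ is the fourth cumulant; fourth-order criteria are common substitutes for entropy \cite{Comon}. Rescaling the filters shows that there is no maximum over $\SL$, as observed in \cite{Saito}. We therefore maximize over the compact set of \emph{whitening} bases, those with $EY_iY_j=\delta_{ij}$.

\section{Review of Previous Results}\label{sec:rev}

For a unit spike at a random location, the BSB is the standard basis, whereas some LSDBs give completely dense coordinates \cite{BeS}. For a spike with a Gaussian amplitude, the standard basis is the BSB for every $p\in[0,1]$ and is also the KMB among orthonormal bases \cite{Saito}. For stable autoregressive processes of small index in one dimension, Pad and Unser \cite{PU} found numerically that the least dependent orthonormal basis is wavelet-like. Daubechies et al.\ \cite{Dau} gave experimental evidence that popular algorithms for independent components respond to sparsity rather than to independence.

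In two dimensions, Cand\`es and Donoho \cite{CD} proved that curvelets approximate images with $C^2$ edges at a nearly optimal rate. Intermediate aspect ratios are effective for less smooth images \cite{GKKS}. These theorems evaluate given systems on worst-case images; they do not identify the optimizer of a statistical criterion. In our setting the edges are always circles, and the intermediate aspect ratios come from the distribution of sizes.

Additive Poisson models with power-law sizes were studied as models of natural images by Mumford and Gidas \cite{MG}, and their occluding counterparts by Lee, Mumford and Huang \cite{LMH}. Scale invariance corresponds to $\alpha=3$.

Several of our tools are classical. Lemma~\ref{lem:marg}(c) is a Poisson form of an inequality of Johnson and Schechtman \cite{JS}. Lemma~\ref{lem:L4} is a Strichartz estimate, proved by the bilinear method (cf.\ \cite{KM}) and refined in the spirit of \cite{MVV}. Lemma~\ref{lem:basis} uses the parabolic decomposition of wave propagators \cite[Ch.~IX]{Stein}. The trade-off behind Proposition~\ref{prop:inv} is an uncertainty principle of Donoho--Stark type \cite{DS}; the proposition describes its near-extremizers.

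\section{The Random Disc Process}\label{sec:main}

Fix $\alpha<3$. Let $(z_i,r_i)$ be a Poisson process on $\T\times[1/N,2]$ with intensity $\mathrm d\Lambda=r^{-\alpha}\dd z\dd r$, and let the $A_i$ be independent standard normal variables. The \emph{random disc process} is
\[
X=\sum_iA_i\,\mathbf 1_{\{|x-z_i|\le r_i\}} .
\]
Thus $Y_w=\sum_iA_iu_w(z_i,r_i)$, where $u_w(z,r)=\int_{|x-z|\le r}w(x)\dd x$ is the \emph{response} of $w$ to a disc. For $0\le p\le1$, our exponents are
\begin{equation}\label{eq:exp}
\beta_p=\min\Big\{\frac12,\ \frac{(2-\alpha)_+}{2-p}\Big\},\qquad
\gamma_p=\max\Big\{\frac12+\frac p4,\ \frac\alpha2,\ \alpha-1\Big\}-p .
\end{equation}

\subsection{The Karhunen--Lo\`eve Basis}

The map $w\mapsto u_w(\cdot,r)$ has the symbol $r^2G(r|k|)$, where $G(t)=2\pi J_1(t)/t$. We use the following standard facts about this Bessel function (see \cite[Ch.~VIII]{Stein} for the asymptotics). It is positive on $[0,3]$,
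\begin{equation}\label{eq:bessel}
G(t)=2\sqrt{2\pi}\,t^{-3/2}\cos(t-3\pi/4)+O(t^{-5/2}),
\end{equation}
and $G(t)=\sum_\pm G_\pm(t)e^{\pm it}$ with $|G_\pm^{(j)}(t)|\le C_j(1+t)^{-3/2-j}$.

\begin{prop}\label{prop:klb}
The real Fourier basis is a Karhunen--Lo\`eve basis of $X$, and $EY_w^2\asymp\sum_ks(|k|)|\hat w(k)|^2$. Here $s(M)$ is $M^{-3}$, $M^{-3}\log(2M)$ or $M^{\alpha-5}$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$.
\end{prop}
\begin{proof}
We have $EY_w^2=\int u_w^2\dd\Lambda$, so the covariance has the symbol $\int_{1/N}^2r^{4-\alpha}G(r|k|)^2\dd r$. The mean of $G^2$ over $[t,2t]$ is $\asymp(1+t)^{-3}$. Now sum over dyadic ranges of $r$.
\end{proof}

The largest and the smallest discs play a special role. For $(z,t)\in\T\times[1,2]$, put
\[
Uw(z,t)=N^{3/2}u_w(z,t),\qquad Sw(z,t)=N^2u_w(z,t/N).
\]
Norms of these functions refer to Lebesgue measure. On the two ranges of radii, $\Lambda$ is comparable to $\mathrm dz\dd t$ and to $N^{\alpha-1}\mathrm dz\dd t$, respectively. On $V$ the symbol of $S^*S$ is $\asymp1$. For $k\ne0$ the symbol of $U^*U$ is $\asymp(N/|k|)^3$, and more precisely it equals
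\begin{equation}\label{eq:UU}
6\pi(N/|k|)^3\big(1+O(1/|k|)\big).
\end{equation}
Clearly $\|Uw\|_\infty\le N^{3/2}\|w\|_1$.

\subsection{Marginal distributions and moments}

\begin{lem}\label{lem:marg}
Let $w\in V$ be nonzero and let $0<p\le1$.
\begin{itemize}
\item[(a)] $\kappa(Y_w)=3\int u_w^4\dd\Lambda$ and $E|Y_w|^p\le\int|u_w|^p\dd\Lambda$.
\item[(b)] $P(|Y_w|>t)\ge c\min\{1,\Lambda(|u_w|>t)\}$ for all $t>0$.
\item[(c)] $u_w=u'+u''$, where $u'u''=0$ and
\[
\|u'\|_{L^p(\Lambda)}+\|u''\|_{L^2(\Lambda)}\le C(E|Y_w|^p)^{1/p}.
\]
\end{itemize}
\end{lem}
\begin{proof}
Part (a) follows from the cumulant formula for Poisson sums and the subadditivity of $|y|^p$. Given the discs, $Y_w$ is centered normal with variance $\sum_iu_w(z_i,r_i)^2$. This gives (b).

For (c), let $t=K(E|Y_w|^p)^{1/p}$. Then
\[
\exp\Big(-\int\big(1-e^{-u_w^2/2t^2}\big)\dd\Lambda\Big)=E\cos(Y_w/t)\ge1-2K^{-p}.
\]
For a large constant $K$ this implies $\int\min\{1,u_w^2/t^2\}\dd\Lambda\le1$. Let $u'$ be the restriction of $u_w$ to $\Omega=\{|u_w|>t\}$. Then $\|u''\|_{L^2(\Lambda)}\le t$ and $\Lambda(\Omega)\le1$. The event that exactly one disc lies in $\Omega$ contributes at least $ce^{-1}\int|u'|^p\dd\Lambda$ to $E|Y_w|^p$.
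\end{proof}

Fourth moments are controlled by the next lemma, which is proved in Appendix~\ref{app:L4}.

\begin{lem}\label{lem:L4}
{\rm(a)} If $g$ has its spectrum in $M\le|k|<2M$, where $M\ge1$, and $0<\rho\le1$, then
\[
\frac1\rho\int_\rho^{2\rho}\|u_g(\cdot,r)\|_4^4\dd r\le CM^{-6}\min\{(\rho M)^8,(\rho M)^{3/2}\}\,\|g\|_2^4 .
\]
{\rm(b)} Let $N^{-1/4}\le\tau\le1/4$ and $10\le L\le N^{1/4}$. Let $m$ be real, radial and supported in $\tau\le|\xi|\le2$, with $j$th derivatives $O(\tau^{-j})$. Then for every real $g\in L^2(\T)$,
\[
\|u_{m(D/N)g}\|_{L^4(\T\times[\tau,2])}\le C\tau^{-C}N^{-9/8}\big(L^{-1/4}\|g\|_2+L^2[g]_{\sqrt N}\big).
\]
\end{lem}

Below, $\chi_\tau$ denotes a symbol as in (b) with $0\le\chi_\tau\le1$ and $\chi_\tau=1$ on $2\tau\le|\xi|\le1$.

\subsection{A basis with a prescribed aspect ratio}

For $1\le\ell\le\sqrt N$ put
\[
\mu=\frac1{N\ell},\qquad\sigma=\frac\ell{N^2},\qquad\text{so that}\quad N^3\mu\sigma=1 .
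\]
An oscillating needle responds to a fraction $\mu$ of the large discs, namely those tangent to it. It responds to a fraction $\sigma$ of the small discs, namely those lying on it. Lengthening the needle decreases the first fraction and increases the second. The resulting cost will be
\begin{equation}\label{eq:Theta}
\Theta_p=\max\big\{N^{-3p/2}\mu^{1-p/2},\ N^{\alpha-1-2p}\sigma^{1-p/2}\big\},\qquad \ell=N^{\beta_p}.
\end{equation}
The ratio of the second term to the first is $N^{\alpha-2}\ell^{2-p}$. Hence the first term attains the maximum if $\alpha\le2$, and the second does if $\alpha\ge1+p/2$. Substitution gives $N^2\Theta_p=N^{\gamma_p}$.

Let $b(t)=\exp(-(t(1-t))^{-1/2})$ on $(0,1)$, and $b=0$ elsewhere. Let $\psi\ge0$ be smooth, even and supported in $[-\frac12,\frac12]$, with $\psi(0)=1$. Define the filter
\begin{equation}\label{eq:phi}
\varphi(x)=\frac{\sqrt\ell}N\sum_{k\ne0}b\Big(\frac{|k|}N\Big)\,\psi\Big(\frac{\ell\,k\cdot\omega^\perp}{|k|}\Big)e^{ik\cdot(x-x_0)} .
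\end{equation}
Then $EY_\varphi^2\asymp s(N)$ and $\|U\varphi\|_2+\|S\varphi\|_2\le C$. If $x_0$ and $\omega$ are independent and uniform, then
\begin{equation}\label{eq:frame}
E\ip v\varphi^2\asymp\frac1n\sum_kb(|k|/N)^2|\hat v(k)|^2\qquad(v\in V).
\end{equation}

\begin{lem}\label{lem:basis}
{\rm(a)} There is a $B\in\SL$ whose coordinates have equal variances and whose filters are bounded multiples of functions \eqref{eq:phi}.

{\rm(b)} For $1/N\le r\le2$ let $\lambda_r=\max\{\ell,\sqrt{Nr}\}$. Then $u_\varphi(\cdot,r)$ is a sum of $O(\lambda_r/\ell)$ bumps of aspect ratio $\lambda_r$ and height $h_r=\lambda_r^{-1}\sqrt{\ell r/N}$.

{\rm(c)} If $0\le p\le1$ and $\ell=N^{\beta_p}$, then
\[
\int_{1/N}^2h_r^p\,\frac{\lambda_r^2}{\ell N^2}\,r^{-\alpha}\dd r\le C\Theta_p,
\]
with an additional factor $\log N$ if $\alpha\in\{1+p/2,\,2\}$.
\end{lem}
\begin{proof}
(a) Take $n$ independent copies of $\varphi$ as the rows of a matrix. Its expected squared determinant is $n!\det E(\varphi\varphi^T)$. By \eqref{eq:frame}, this is at least $c^n\prod_{0<|k|<N}b(|k|/N)^2$. The product is at least $c^n$. Indeed, $\ln b$ is integrable, each annulus of unit width contains $O(N)$ frequencies, and $|\ln b(|k|/N)|\le CN$ in the outermost one. So some choice has determinant at least $c^n$ in absolute value. Bounded factors now equalize the variances and normalize the determinant.

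(b) Write $\lambda=\lambda_r$. Split the symbol of $\varphi$ smoothly into $O(\lambda/\ell)$ sectors of angle $1/\lambda$. In the sector around $\omega'$, put $\xi=(k\cdot\omega'/N,\ \lambda k\cdot\omega'^\perp/N)$. There $|\xi_2|\le C\xi_1$, and
\begin{equation}\label{eq:phase}
r|k|=rk\cdot\omega'+\frac{Nr}{\lambda^2}\cdot\frac{\xi_2^2}{\xi_1+\sqrt{\xi_1^2+\lambda^{-2}\xi_2^2}},\qquad\frac{Nr}{\lambda^2}\le1 .
\end{equation}
The linear term is a translation. After removing it, $r^2G_\pm(r|k|)e^{\pm ir|k|}$ times the angular cutoffs is $r^{1/2}N^{-3/2}$ times a function whose $\xi$-derivatives are bounded by powers of $1/\xi_1$. These powers are absorbed by $b$, which vanishes to infinite order at $0$. Each sector and sign thus gives a bump of height $(\sqrt\ell/N)\,r^{1/2}N^{-3/2}\,N^2/\lambda=h_r$.

(c) With respect to $\mathrm dr/r$, the integrand is continuous. It is proportional to $r^{1+p/2-\alpha}$ for $r\le\ell^2/N$, and to $r^{2-\alpha}$ afterwards. Its logarithm is therefore convex in $\log r$, with nonzero slopes except at the two listed values of $\alpha$. Its values at the endpoints are comparable to the two terms of \eqref{eq:Theta}.
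\end{proof}

\subsection{Filters with concentrated responses}

We now go in the other direction, from the responses of an arbitrary filter to its shape. Suppose that $w\in V$ and $Sw=f_1+f_2$. Let $k_t$ be the convolution kernel of the symbol $\chi(k/N)/(t^2G(t|k|/N))$. Here $\chi$ is smooth and radial, equals $1$ on $|\xi|\le1$, and vanishes for $|\xi|\ge3/2$. For $1\le t\le2$, this kernel is a bump of aspect ratio $1$ and height $N^2$. Applying $f\mapsto\int_1^2k_t*f(\cdot,t)\dd t$ to $f_1$ and $f_2$ gives $w=v_1+v_2$, with
\begin{equation}\label{eq:small}
\|v_1\|_1\le C\|f_1\|_1,\qquad\|v_1\|_{(1)}\le CN\|f_1\|_1,\qquad\|v_2\|_2\le C\|f_2\|_2 .
\end{equation}

The following proposition is the main step. It is proved in Appendix~\ref{app:inv}.

\begin{prop}\label{prop:inv}
Let $w\in V$ with $\|w\|_2\le1$. Let $1\le\ell\le\sqrt N$, $0<\theta\le1$ and $N^{-c}\le\eta\le1/4$. Consider the conditions
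\begin{itemize}
\item[\rm(L)] $\|Uw\|_2\le1$ and $\|Uw\|_1\le\theta\sqrt\mu$;
\item[\rm(S)] $Sw=f_1+f_2$ with $\|f_1\|_1\le\theta\sqrt\sigma$ and $\|f_2\|_2\le\eta$.
\end{itemize}
Assume {\rm(L)} if $\ell>1$, and assume {\rm(S)} if $\ell<\sqrt N$. Then there is an $f$ with $\|w-f\|_2\le C\eta$ and $\|f\|_{(\ell)}\le C\eta^{-C}\sqrt\theta$.
\end{prop}

Because $U$ amplifies low frequencies, the first inequality in (L) needs a separate argument.

\begin{lem}\label{lem:apriori}
Let $w\in V$ and $1\le R\le\sqrt N$. Suppose that $\|\mathbf 1_{\Omega^c}Uw\|_2\le R$ for a set $\Omega$ of measure at most $R\mu$. Suppose also that $w=v_1+v_2$, with $\|v_1\|_1\le R\sqrt\sigma$ and $\|v_2\|_2\le R\ell/\sqrt N$. Then $\|Uw\|_2\le CR^2$.
\end{lem}
When $\ell=\sqrt N$ and $\|w\|_2\le1$, the second hypothesis holds with $v_1=0$.
\begin{proof}
Let $P$ be a smooth cutoff to $|k|\le2M$ that equals $1$ on $|k|\le M$. Summing Lemma~\ref{lem:L4}(a) with $\rho=1$ over dyadic frequencies gives $\|UPw\|_4\le CM^{3/8}\|Uw\|_2$. Choose $M^{3/2}=c/(R\mu)$ with $c$ small. H\"older's inequality then gives $\|\mathbf 1_\Omega UPw\|_2\le\frac12\|Uw\|_2$. Moreover,
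\begin{align*}
\|\mathbf 1_\Omega U(1-P)v_1\|_2&\le C\sqrt{R\mu}\,N^{3/2}\|v_1\|_1\le CR^{3/2},\\
\|U(1-P)v_2\|_2&\le C(N/M)^{3/2}\|v_2\|_2\le CR^2 .
\end{align*}
Hence $\|Uw\|_2\le R+\frac12\|Uw\|_2+CR^2$.
\end{proof}

\subsection{The Best Sparsifying Basis}

\begin{thm}\label{thm:bsb}
Let $0<p\le1$ and $0<\eps<1$. Then $\inf\Cost_p\asymp N^{\gamma_p}$, except that the upper bound has an additional factor $\log N$ if $\alpha\in\{1+p/2,\,2\}$.

If $B\in\SL$ and $\Cost_p(B)\le KN^{\gamma_p}$, where $2\le K\le N^{c_\eps}$, then all but $\eps n$ filters of $B$ are $(K^{C_\eps},\eps)$-composed of needles of aspect ratio $N^{\beta_p}$.
\end{thm}
For a BSB, the number of needles per filter is thus bounded independently of $N$. At the two exceptional values of $\alpha$ it is bounded by a power of $\log N$.
\begin{proof}
Put $\ell=N^{\beta_p}$. Lemmas~\ref{lem:marg}(a) and \ref{lem:basis}, together with \eqref{eq:bump}, give the upper bound.

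Now suppose that $\|w\|_2\le1$ and $E|Y_w|^p\le t^p\Theta_p$, where $t\le1$. Put $\vartheta=p/(2-p)$, so that $\|f\|_1\le\|f\|_p^\vartheta\|f\|_2^{1-\vartheta}$. We check the hypotheses of Proposition~\ref{prop:inv}.

If $\ell<\sqrt N$, then $\Theta_p$ equals the second term in \eqref{eq:Theta}. Restricting Lemma~\ref{lem:marg}(c) to the smallest discs gives $Sw=f_1+f_2$ with
\[
\|f_1\|_p\le Ct\sigma^{1/p-1/2},\qquad\|f_1\|_2\le C,\qquad
\|f_2\|_2^2\le C(N^{\alpha-1}\sigma)^{2/p-1}\le CN^{\alpha-3}\ell .
\]
Therefore $\|f_1\|_1\le Ct^\vartheta\sqrt\sigma$ and $\|f_2\|_2\le N^{-c}$. If $\alpha<2$, we also have $\|f_2\|_2\le C\ell/\sqrt N$.

If $\ell>1$, then $\alpha<2$ and $\Theta_p$ equals the first term in \eqref{eq:Theta}. The largest discs have bounded total intensity, so Lemma~\ref{lem:marg}(c) gives $\|Uw\|_p\le Ct\mu^{1/p-1/2}$. The set $\Omega=\{|Uw|>\mu^{-1/2}\}$ then has measure at most $C\mu$, and $\|\mathbf 1_{\Omega^c}Uw\|_2\le C$. Lemma~\ref{lem:apriori}, with \eqref{eq:small} when $\ell<\sqrt N$, yields $\|Uw\|_2\le C$. Hence $\|Uw\|_1\le Ct^\vartheta\sqrt\mu$.

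So Proposition~\ref{prop:inv} applies to $w/C$ with $\theta=t^\vartheta$. For $w\ne0$ define
\[
R(w)=\big(E|Y_w|^p/\Theta_p\big)^{1/p}\big/\|w\|_2 .
\]
We draw two conclusions.
\begin{itemize}
\item[(i)] $R(w)\ge c$ for every $w$. To see this when $R(w)\le1$, take $\|w\|_2=1$, $t=R(w)$ and a small constant $\eta$, and use $\|f\|_2\le2\|f\|_{(\ell)}$.
\item[(ii)] If $R(w)\le R$, where $2\le R\le\eps N^c$, then $w$ is $((R/\eps)^C,\eps)$-composed of needles of aspect ratio $\ell$. To see this, apply the above to $w/(R\|w\|_2)$ with $t=1$ and $\eta=c\eps/R$, and then use Maurey's argument.
\end{itemize}

For $B\in\SL$, Hadamard's inequality gives $\prod_j\|w_j\|_2\ge1$. The inequality of the arithmetic and geometric means then gives
\[
\Cost_p(B)\ge n\Theta_p\Big(\prod_jR(w_j)\Big)^{p/n}.
\]
With (i), this proves the lower bound. If $\Cost_p(B)\le KN^{\gamma_p}$, then the nonnegative numbers $\ln(R(w_j)/c)$ have mean at most $C\ln K$. By Markov's inequality, $R(w_j)\le K^{C/\eps}$ for all but $\eps n$ indices, and (ii) completes the proof.
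\end{proof}

\subsection{The Least Statistically-Dependent Basis}

\begin{thm}\label{thm:lsdb}
Among the $B\in\SL$ with equal variances, $cN^{\gamma_0}\le\inf\Cost_H\le N^{\gamma_0+o(1)}$.

Let $0<\eps<1$. If such a $B$ has $\Cost_H(B)\le KN^{\gamma_0}$, where $2\le K\le N^{c_\eps}$, then all but $\eps n$ of its filters are $(K^{C_\eps},\eps)$-composed of needles of aspect ratio $N^{\beta_0}$. In particular, for an LSDB the number of needles per filter is $N^{o(1)}$.
\end{thm}
\begin{proof}
Put $\ell=N^{\beta_0}$ and $Z_j=\mathrm{round}(Y_j/\Delta)$. Note that $N^{-3/2}\le\Theta_0\le N^{-c}$.

For the upper bound, take the basis of Lemma~\ref{lem:basis} and fix a small $\delta>0$. Dilate the rectangle of each bump in Lemma~\ref{lem:basis}(b) by $N^\delta$. By part (c), the pairs $(z,r)$ covered by these rectangles have intensity at most $CN^{2\delta}\Theta_0\log N$. Elsewhere the response is smaller than any fixed power of $1/N$, and the total intensity is $O(N^2)$. Markov's inequality therefore gives $q_j:=P(Z_j\ne0)\le N^{3\delta}\Theta_0$.

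An integer variable with mean absolute value $m\ge1$ has entropy at most $\log_2(Cm)$. Since $E|Z_j|\le N^{a+1}$, conditioning on whether $Z_j=0$ gives
\[
H(Z_j)\le q_j\log_2\big(CN^{a+1}/q_j^2\big)\le CN^{3\delta}\Theta_0\log N .
\]
This proves the upper bound.

Now let $B$ be any admissible basis. Hadamard's inequality for the covariance matrix and Proposition~\ref{prop:klb} show that the common variance is at least $cN^{-3}$. Since $s\le C$, it follows that $\|w_j\|_2\ge cN^{-3/2}$. Fix $j$, and put
\[
w=w_j/\|w_j\|_2,\qquad R=H(Z_j)/\Theta_0+1/N .
\]
The sign of a nonzero $Z_j$ carries one bit, and $a\ge5$. Thus
\[
P(|Y_w|>N^{-3})\le P(Z_j\ne0)\le H(Z_j).
\]
Assume that $R\le N^c$ with $c$ small. Lemma~\ref{lem:marg}(b) gives $\Lambda(|u_w|>N^{-3})\le CR\Theta_0$.

If $\ell<\sqrt N$, then $\Theta_0=N^{\alpha-1}\sigma$. So $|Sw|\le1/N$ outside a set of measure $CR\sigma$. By the Cauchy--Schwarz inequality, $Sw=f_1+f_2$ with $\|f_1\|_1\le C\sqrt{R\sigma}$ and $\|f_2\|_2\le C/N$.

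If $\ell>1$, then $\Theta_0=\mu$. So $|Uw|\le N^{-3/2}$ outside a set of measure $CR\mu$. Lemma~\ref{lem:apriori} gives $\|Uw\|_2\le C(1+R)^2$, and hence $\|Uw\|_1\le C(1+R)^2\sqrt{R\mu}$.

For $R\le1$, Proposition~\ref{prop:inv} applies to $w/C$ with $\theta=\sqrt R$. As in (i) above, this forces $R\ge c$. Thus $H(Z_j)\ge c\Theta_0$ for every $j$, which is the lower bound.

Finally, if $\Cost_H(B)\le KN^{\gamma_0}$, then all but $\eps n$ indices have $R\le R_0:=CK/\eps$. For these, apply Proposition~\ref{prop:inv} to $w/(CR_0^3)$ with $\theta=1$ and $\eta=c\eps/R_0^3$, and then use Maurey's argument.
\end{proof}

\subsection{The Kurtosis-Maximizing Basis}

For $\alpha\ne5/2$, put $\Gamma_M=\max\{M^{-9/2},M^{\alpha-7}\}/s(M)^2$. Explicitly,
\[
\Gamma_M=M^{3/2},\qquad M^{3/2}/\log^2(2M),\qquad M^{11/2-2\alpha},\qquad M^{3-\alpha}
\]
for $\alpha<2$, $\alpha=2$, $2<\alpha<5/2$ and $\alpha>5/2$, respectively. In every case $\Gamma_M\le C(M/N)^c\,\Gamma_N$ for $1\le M\le N$.

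\begin{thm}\label{thm:kmb}
Let $\ell=\sqrt N$ if $\alpha<5/2$, and $\ell=1$ if $5/2<\alpha<3$. Every KMB satisfies $\sum_j\kappa(Y_j)\asymp n\Gamma_N$. For $0<\eps<1$, all but $\eps n$ of its filters correlate with a needle of aspect ratio $\ell$:
\[
[w_j]_\ell\ge c_\eps\|w_j\|_2 .
\]
\end{thm}
\begin{proof}
Let $EY_w^2=1$. The part $g$ of $w$ with $M\le|k|<2M$ has $\|g\|_2^2\le C/s(M)$. By Lemma~\ref{lem:L4}(a), the radii in $[\rho,2\rho]$ contribute at most
\begin{equation}\label{eq:dyadic}
Cs(M)^{-2}M^{-6}\rho^{1-\alpha}\min\{(\rho M)^8,(\rho M)^{3/2}\}
\end{equation}
to $\int u_g^4\dd\Lambda$. For dyadic $\rho\le1$, these bounds decay geometrically away from $\rho=1$ if $\alpha<5/2$, and away from $\rho=1/M$ if $\alpha>5/2$. Their sum is $O(\Gamma_M)$. The triangle inequality in $L^4(\Lambda)$ now gives $\kappa(Y_w)\le C\Gamma_N$.

Next we show that every subspace $F\subset V$ of dimension at least $\eps n/2$ contains a $v$ with $EY_v^2=1$ and $\kappa(Y_v)\ge c_\eps\Gamma_N$. Let $F'$ consist of the elements of $F$ with spectrum in $\tau N\le|k|\le(1-\tau)N$. For a small $\tau=\tau(\eps)$, we have $\dim F'\ge\eps n/4$. Let $W=U$ if $\alpha<5/2$, and $W=S$ otherwise. The symbol of $W^*W$ is at least $c$ on $V$. Hence \eqref{eq:frame} gives
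\[
E\ip{Wv}{W\varphi}^2\ge\frac{c_\eps}{n\,s(N)}\qquad(v\in F',\ EY_v^2=1).
\]
Sum this over a basis of $F'$ that is orthonormal for the covariance. We obtain a $\varphi$, and a $v\in F'$ of unit variance, with $\ip{Wv}{W\varphi}\ge c_\eps s(N)^{-1/2}$. Lemma~\ref{lem:basis}(b) and interpolation between $L^1$ and $L^2$ give $\|U\varphi\|_{4/3}\le CN^{-3/8}$ in the first case, and $\|S\varphi\|_{4/3}\le CN^{-1/2}$ in the second. By H\"older's inequality, $\int u_v^4\dd\Lambda\ge c_\eps\Gamma_N$.

In a KMB, consider the $\lceil\eps n\rceil$ filters of smallest kurtosis. Choosing vectors successively, we find a new covariance-orthonormal basis of their span, at least half of whose members have kurtosis at least $c_\eps\Gamma_N$. The others have nonnegative kurtosis. This replacement cannot increase the sum. Hence all but $\eps n$ filters of the KMB have kurtosis at least $c_\eps\Gamma_N/2$, which also proves the first assertion.

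Let $w$ be one of these filters, so that $\|w\|_2^2\le C/s(N)$. By \eqref{eq:dyadic}, for a small $\tau=\tau(\eps)$ the function $g=\chi_\tau(D/N)w$ still has $\int u_g^4\dd\Lambda\ge c_\eps\Gamma_N$. For a smaller $\tau'=\tau'(\eps)$, this remains true after restricting to $r\ge\tau'$ if $\alpha<5/2$, or to $r\le1/(\tau'N)$ if $\alpha>5/2$.

In the first case, Lemma~\ref{lem:L4}(b) with a large constant $L=L(\eps)$ gives $[w]_{\sqrt N}^2\ge c_\eps/s(N)$. In the second case, $u_g(z,r)$ is the inner product of $w$ with a bump of aspect ratio $1$ and height $C_\eps$. So $|u_g|\le C_\eps[w]_1/N$ for these radii. Since $\int u_g^2\dd\Lambda\le1$, we get $[w]_1^2\ge c_\eps N^2\Gamma_N=c_\eps/s(N)$.
\end{proof}

\subsection{Comparison of the three bases}

By \eqref{eq:exp}, for $0<p\le1$ we have $\beta_p=\beta_0$ if and only if $\alpha\le1$ or $\alpha\ge2$. In between, the disagreement is complete.

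\begin{cor}\label{cor:sep}
Let $0<p\le1$ and $0<\eps<1$.
\begin{itemize}
\item[(a)] Let $1<\alpha<2$. After discarding at most $\eps n$ filters from each of a BSB and an LSDB, all remaining filters $w$ of the first and $w'$ of the second satisfy $|\ip w{w'}|\le\eps\|w\|_2\|w'\|_2$.
\item[(b)] Let $1<\alpha<2$. There is a $\delta>0$ such that no basis is within a factor $N^\delta$ of both $\inf\Cost_p$ and $\inf\Cost_H$. This holds even if its filters may be rescaled separately for the two criteria.
\item[(c)] Let $1+p/2<\alpha<5/2$. After discarding at most $\eps n$ filters from each of a BSB and a KMB, the remaining $L^2$-normalized filters of the first are at distance at least $c_\eps$ from those of the second.
\end{itemize}
\end{cor}
\begin{proof}
Suppose that unit vectors $w,w'$ are $(J,\eps')$-composed of needles of aspect ratios $N^{\beta_p}$ and $N^{\beta_0}$. By \eqref{eq:incoh},
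\[
|\ip w{w'}|\le3\eps'+4J^2N^{-(\beta_p-\beta_0)/2}.
\]
For (a), take $\eps'=\eps/4$ and $J=N^{o(1)}$. For (b), take $\eps'=1/5$. A basis violating (b) would have a filter composed in both ways with $J\le N^{C\delta}$. For small $\delta$ this contradicts the inequality with $w=w'$.

In (c) we have $\beta_p<1/2$. So all but $\eps'n$ normalized BSB filters satisfy $[w]_{\sqrt N}\le2\eps'+o(1)$. Choose $\eps'\le\eps$ small compared with the constant in Theorem~\ref{thm:kmb}, and use $[w-w']_{\sqrt N}\le2\|w-w'\|_2$.
\end{proof}

\section{Discussion}\label{sec:disc}

For the generalized spike process, the BSB is the same for every $p$ and coincides with the orthonormal KMB \cite{Saito}. Neither property survives when objects have many sizes. For $3/2<\alpha<2$, each $p\in(0,1]$ selects its own aspect ratio, entropy selects a smaller one, and kurtosis selects a larger one. In this range, replacing the marginal entropies by a Laplace likelihood or by fourth cumulants changes the answer by a power of the resolution.

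The results also suggest why such differences are hard to see in experiments. Natural images have power spectra close to $|k|^{-2}$, which by Proposition~\ref{prop:klb} corresponds to $\alpha$ near $3$. For $5/2<\alpha<3$, all three criteria are governed by the smallest objects, and all three exponents are zero. The parabolic scaling advocated in \cite{DF} is forced when large objects dominate; for the $\ell^1$ cost, this happens exactly when $\alpha\le3/2$.

Our theorems have several limits. They describe the analysis filters, not the synthesis vectors. They allow several needles in one filter, and for the KMB they account only for a fixed fraction of its energy. Equal exponents do not imply equal bases, and exponent zero does not decide whether a filter has a preferred orientation. The LSDB is computed at a fine but finite precision.

Three extensions seem worthwhile: 1) the occluding model of \cite{LMH}; 2) the scale-invariant case $\alpha=3$, where a filter no longer responds only rarely; and 3) the differential entropy cost in the presence of sensor noise, which also penalizes non-orthogonal filters.

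\appendix
\section{Proof of Lemma~\ref{lem:L4}}\label{app:L4}

\begin{proof}
(a) Bernstein's inequality says that $\|f\|_4\le CM^{1/2}\|f\|_2$ when $f$ has frequencies $|k|\le2M$. Since $|G|\le C$, this settles the case $\rho M\le1$. Let $\rho M\ge1$. By \eqref{eq:bessel}, $u_g$ equals $2\sqrt{2\pi r}\,\mathrm{Re}(e^{-3\pi i/4}F)$ plus an error, where
\[
F(z,r)=\sum_kf_ke^{i(k\cdot z+r|k|)},\qquad f_k=|k|^{-3/2}\hat g(k).
\]
By Bernstein's inequality, the error has $L^4(\T)$ norm at most $CM^{-3/2}(\rho M)^{-1/2}\|g\|_2$, which is acceptable.

Put $e(k,k')=|k|+|k'|-|k+k'|\ge0$. Fix $\zeta=k+k'$. The condition $e(k,\zeta-k)\le t$ describes an ellipse of area $\frac\pi4(|\zeta|+t)\sqrt{t(2|\zeta|+t)}$. For $|\zeta|,t\le CM$, the $t$-derivative of this area is at most $CM^{3/2}t^{-1/2}$. The number of lattice points in a convex set of diameter $O(M)$ differs from its area by $O(M)$. Therefore, for each integer $j\ge0$, the number of pairs with $|k|,|k'|\le2M$, $k+k'=\zeta$ and $j\le\rho e<j+1$ is at most
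\begin{equation}\label{eq:count}
CM^{3/2}\rho^{-1/2}(1+j)^{-1/2}.
\end{equation}
The error $O(M)$ is absorbed because only $j\le C\rho M$ can occur.

Majorizing the interval by a nonnegative function with compactly supported Fourier transform gives, for real $e_i$,
\[
\frac1\rho\int_\rho^{2\rho}\Big|\sum_ic_i\exp(ire_i)\Big|^2\dd r\le C\sum_j\Big(\sum_{j\le\rho e_i<j+1}|c_i|\Big)^2 .
\]
Let $\Sigma$ be the double sum for $F^2$, with weights in $[0,1]$ that vanish unless $e(k,k')\ge e_0$. Use Parseval's identity in $z$, then the last inequality, and then Cauchy--Schwarz with \eqref{eq:count}. The result is
\begin{equation}\label{eq:bil}
\frac1\rho\int_\rho^{2\rho}\|\Sigma(\cdot,r)\|_2^2\dd r\le CM^{3/2}\rho^{-1/2}(1+\rho e_0)^{-1/2}\Big(\sum_k|f_k|^2\Big)^2 .
\end{equation}
Taking $\Sigma=F^2$ and $e_0=0$ proves (a).

(b) Now let $f_k=|k|^{-3/2}m(k/N)\hat g(k)$, so that $\sum|f_k|^2\le C\tau^{-3}N^{-3}\|g\|_2^2$. The error from \eqref{eq:bessel} is $O(\tau^{-C}N^{-2}\|g\|_2)$ in $L^4$, which is again acceptable. Write $F=\sum_\nu F_\nu$, using a smooth partition of the directions into $\lceil\sqrt N\rceil$ equal sectors. Call two sectors \emph{near} if their cyclic distance is at most $L$.

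For the other pairs of sectors, $e(k,k')\ge c\min\{|k|,|k'|\}\,\angle(k,k')^2\ge c\tau L^2$. Apply \eqref{eq:bil} with $M=N$ on dyadic intervals covering $[\tau,2]$. These pairs contribute to $F^2$ a function of squared $L^2$ norm at most $C\tau^{-C}N^{-9/2}L^{-1}\|g\|_2^4$.

For near pairs, the spatial spectra of the products $F_\nu F_{\nu'}$ overlap at most $CL^2$ times. Their sum thus has squared norm at most
\[
CL^2\sum_{\rm near}\|F_\nu F_{\nu'}\|_2^2\le CL^3\max_\nu\|F_\nu\|_\infty^2\sum_k|f_k|^2 .
\]
By \eqref{eq:phase} with $\lambda=\sqrt N$, where now $Nr/\lambda^2\le2$, the value $F_\nu(z,r)$ is the integral of $g$ against a bump of aspect ratio $\sqrt N$ and height $C\tau^{-C}$. By \eqref{eq:bump}, $\|F_\nu\|_\infty\le C\tau^{-C}N^{-3/4}[g]_{\sqrt N}$. Altogether,
\[
\|F\|_4^4\le C\tau^{-C}N^{-9/2}\big(L^{-1}\|g\|_2^4+L^3\|g\|_2^2\,[g]_{\sqrt N}^2\big).
\]
Take fourth roots and use $L^{3/4}\sqrt{xy}\le L^{-1/4}x+L^2y$.
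\end{proof}

\section{Proof of Proposition~\ref{prop:inv}}\label{app:inv}

\begin{proof}
If $\ell=1$, take $f=v_1$ in \eqref{eq:small}. From now on let $\ell>1$, so that (L) holds.

Put $m(\xi)=(6\pi)^{-1}|\xi|^3\chi_\eta(\xi)$ and $T=Um(D/N)$. By \eqref{eq:UU}, $T^*Uw$ differs from $\chi_\eta(D/N)w$ by $O(1/(\eta N))$ in $L^2$. The part of $w$ with $|k|\le2\eta N$ has norm at most $C\eta^{3/2}\|Uw\|_2$. Hence
\begin{equation}\label{eq:repro}
\|w-T^*Uw\|_2\le C\eta .
\end{equation}

\emph{The case $\ell=\sqrt N$.} By (L), $\|Uw\|_{4/3}\le\sqrt\theta\,N^{-3/8}$. Apply H\"older's inequality and Lemma~\ref{lem:L4}(b), with $L$ a large power of $1/\eta$. For every $g\in L^2$ we obtain
\[
|\ip{T^*Uw}g|\le\|Uw\|_{4/3}\|Tg\|_4\le\eta\|g\|_2+C\eta^{-C}\sqrt\theta\,[g]_\ell .
\]
By the Hahn--Banach theorem, $T^*Uw$ is within $\eta$ of an $f$ with $\|f\|_{(\ell)}\le C\eta^{-C}\sqrt\theta$.

\emph{The case $1<\ell<\sqrt N$.} We first show that $w$ lives on a few squares of side $\ell/N$, and then that it consists of needles on each of them.

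Write $Tg(z,r)=\ip g{K_{z,r}}$. The kernel of $m(D)$ is a radial Schwartz function of mean zero. Convolving its dilate with a disc shows that $K_{z,r}$ is the periodization of
\begin{equation}\label{eq:kernel}
N^{3/2}q_r\big(N(|x-z|-r)\big),\qquad|q_r(t)|+|q_r'(t)|\le C\eta^{-C}(1+|t|)^{-10}.
\end{equation}
Let $d$ be the distance on $\T$, and put $\pi_{z,r}(x)=(1+N|d(x,z)-r|)^{-10}$. Then $|K_{z,r}|\le C\eta^{-C}N^{3/2}\pi_{z,r}$. Few circles pass near two distant points:
\begin{equation}\label{eq:two}
\int_{\T}\int_1^2\pi_{z,r}(x)\pi_{z,r}(y)\dd r\dd z\le\frac C{N^2d(x,y)} .
\end{equation}
Indeed, the inner integral is at most $CN^{-1}(1+N|d(x,z)-d(y,z)|)^{-10}$. For each of the finitely many relevant lifts of $x,y$ to $\R^2$, we have
\[
\big||x-z|-|y-z|\big|\ge c\,|(x-y)\cdot(2z-x-y)|.
\]
Integrating over $z$ in a bounded set gives \eqref{eq:two}.

By (S) and \eqref{eq:small}, $w=v_1+v_2$ with $\|v_1\|_1\le C\sqrt\sigma$ and $\|v_2\|_2\le C\eta$. Let $\{\zeta_Q\}$ be a smooth nonnegative partition of unity on a grid of squares of side $\asymp\ell/N$, with gradients $O(N/\ell)$. Call $Q$ \emph{heavy} if $\|\zeta_Qv_1\|_1>\delta\sqrt\sigma$, where $\delta$ is chosen below. There are at most $C/\delta$ heavy squares. Let $\zeta$ be the sum of their cutoffs, and put $g=(1-\zeta)v_1$.

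For $L\ge1$, split
\[
\Big(\int|g|\,\pi_{z,r}\Big)^2=\iint|g(x)g(y)|\,\pi_{z,r}(x)\pi_{z,r}(y)\dd x\dd y
\]
according to whether $d(x,y)\le L\ell/N$. The integral of $|g|$ over any disc of radius $L\ell/N$ is at most $CL^2\delta\sqrt\sigma$. So the close pairs contribute at most $CL^2\delta\sigma$ for every $(z,r)$. By \eqref{eq:two}, the contribution of the distant pairs has integral at most $C\sigma\mu/L$ over $(z,r)$. Since $N^3\sigma\mu=1$, it follows that $|Tg|\le t_1+t_2$, where
\[
\|t_1\|_\infty\le C\eta^{-C}L\sqrt{\delta/\mu},\qquad\|t_2\|_2\le C\eta^{-C}L^{-1/2}.
\]
The two inequalities in (L) now give
\[
|\ip{Uw}{Tg}|\le C\eta^{-C}\big(L\sqrt\delta+L^{-1/2}\big).
\]
Choose first $L$ and then $1/\delta$ to be large powers of $1/\eta$, so that this is at most $\eta^2$. Since $0\le\zeta\le1$, we obtain from \eqref{eq:repro} that
\[
\|g\|_2^2\le\ip{v_1}g\le\eta^2+C\eta\|g\|_2 .
\]
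Thus $\|g\|_2\le C\eta$, and $w$ is within $C\eta$ of
\[
f=\zeta\,T^*Uw=\sum_{Q\ \rm heavy}\iint Uw(z,r)\,\zeta_QK_{z,r}\dd z\dd r .
\]

It remains to bound $\|\zeta_QK_{z,r}\|_{(\ell)}$. Let $x_Q$ be the center of $Q$. At most one lift of the circle passes within distance $1/4$ of $x_Q$; the other lifts contribute $O(\eta^{-C}/N)$ by \eqref{eq:kernel}. For that one, let $\omega$ be the direction of $x_Q-z$, and use the coordinates
\[
y_1=N(x-x_Q)\cdot\omega,\qquad y_2=(N/\ell)(x-x_Q)\cdot\omega^\perp .
\]
On the support of $\zeta_Q$ we have $|y_2|\le C$. Because $\ell^2\le N$, we also have $N(|x-z|-r)=y_1+\text{const}+O(1)$ there, and both this function and $\zeta_Q$ have bounded gradients in $y$. Cutting along unit intervals of $y_1$ and using the decay in \eqref{eq:kernel}, we get
\[
\|\zeta_QK_{z,r}\|_{(\ell)}\le C\eta^{-C}N^{3/2}\,\frac{\sqrt\ell}N=C\eta^{-C}\mu^{-1/2}.
\]
Consequently $\|f\|_{(\ell)}\le C\delta^{-1}\eta^{-C}\mu^{-1/2}\|Uw\|_1\le C\eta^{-C}\theta$. Since $\theta\le\sqrt\theta$, the proposition follows.
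\end{proof}

\end{document}
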